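\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\emb}{\mathsf{emb}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\SAtt}{\widetilde{\mathsf{Att}}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\concat}{\mathbin{\|}}
\newcommand{\eps}{\varepsilon}

\title{The Role of Positional Encoding under Sampling:\\
{\Large Sliding-Window Transformers without PE Have Logarithmic Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

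\begin{document}
\maketitle

\begin{abstract}
Li, Mao and Teng showed that sliding-window transformers are Turing complete without positional encoding (PE), using a window proportional to the simulated space. Their construction decodes greedily and reads token counts exactly. We determine how much of this memory remains when tokens are sampled. For every fixed softmax transformer without PE, of any depth and at any positive temperature, the text generated from the $r$-th window onward carries $O(r\,w^{1/(2r+1)})$ bits about the prompt, where $w$ is the window length. After $\log w$ windows only $O(\log w)$ bits remain. A two-token model attains the first bound for every fixed $r$, and the second as well. The memory stays polylogarithmic when the width and the attention scores grow polylogarithmically with $w$. This leads to an unconditional exponential separation. Without PE, computing the inner product of two $m$-bit strings takes a window of length $2^{m^{\Omega(1)}}$, however each string is encoded and however long the chain of thought. With a relative PE, a window of length $O(m\log m)$ suffices at the same temperature. Universality without PE survives sampling, but step-by-step simulation of space $s$ then takes a window of length $2^{\Theta(s)}$.
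\end{abstract}

\section{Introduction}
A transformer that reasons through a sliding window uses its recent output as working memory. Universality theorems show that this memory can be used efficiently: a window of $O(s)$ tokens supports any computation in space $s$ \cite{LW25a,LW25b}. These constructions use a positional encoding (PE) to address the window. Li, Mao and Teng \cite{LMT26} removed it. They observed that two consecutive token histograms reveal which token was evicted, so that the window can serve as a queue. Their theorem suggests that the motion of the window does the work of PE, at no cost in window length.

Detecting one evicted token, however, means detecting a change of $1/w$ in an average of $w$ tokens. The construction also needs its tokens to be emitted without error. Language models are commonly run by sampling, and then each token deviates from the intended one with some probability. Noise alone need not be fatal, since redundancy usually restores reliable computation at a logarithmic cost \cite{vN56}. One might therefore expect that a somewhat longer window would repair the construction. We ask whether this is so.
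\begin{center}
\emph{How much working memory does a sliding window provide without PE, when tokens are sampled?}
\end{center}

\subsection{Our contribution}
The answer is $\Theta(\log w)$ bits. With PE, redundancy works as expected and the memory is nearly linear in $w$. Under sampling, PE is thus worth an exponential factor in window length.

\paragraph{The forgetting law.}
Cut the generated text into \emph{rounds} of $w$ tokens. Let $I_r$ be the mutual information between the prompt and all the text from round $r$ onward.

\begin{theorem}[High Level; Theorems \ref{thm:law} and \ref{thm:tight}]\label{hl:law}
For every fixed sliding-window transformer without PE, sampled at a positive temperature, and every distribution of prompts,
\[
I_r=O\bigl(r\,w^{1/(2r+1)}\bigr)\quad\text{for all }r\ge1,
\qquad I_r=O(\log w)\quad\text{for }r\ge\log w .
\]
One transformer attains $\Omega(w^{1/(2r+1)})$ for each fixed $r$, and $\Omega(\log w)$ for polynomially many rounds.
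\end{theorem}

So the largest possible retention is of order $w^{1/3},w^{1/5},w^{1/7},\dots$ in successive rounds. A model with $L$ layers has a receptive field of about $Lw$ tokens, but depth does not change these exponents.

\paragraph{The shadow process.}
The proof runs a second copy of the transformer, which we call the \emph{shadow}. It never sees the prompt. It shares the random seeds of the original and occasionally receives a correction to its attention outputs. Suppose the copies agree up to $\delta$ during one round. The difference between their attention outputs then moves by only $O(\delta/w)$ per step in the next round, because it is an average that gains and loses one term at a time. Hence $K$ evenly spaced corrections, of $O(1)$ bits each on average, reduce the error to $O(\delta/K)$. A constant number of bits per round halves the error, and after $O(\log w)$ rounds the two texts coincide. The cost depends only polynomially on the parameters of the model.

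\begin{theorem}[High Level; Theorem \ref{thm:sync}]
Consider an $L$-layer transformer without PE whose vocabulary size, width, norms and Lipschitz constants are at most $B$, and which gives each token probability at least $1/B$. With high probability, the random seeds and $B^{O(L)}\log w$ further bits, in expectation, determine its entire output after $L+O(\log w)$ rounds.
\end{theorem}

\paragraph{From memory to computation.}
A transformer might finish a computation before it forgets its input. For the inner product function we rule this out too, by turning the shadow into a communication protocol whose cost is independent of the length of the chain of thought (CoT).

\begin{theorem}[High Level; Theorem \ref{thm:sim} and Corollary \ref{cor:sep}]
Sampled transformers of fixed depth and dimension without PE need window length $2^{m^{\Omega(1)}}$ to compute the inner product of two $m$-bit strings, even if $B$ is polylogarithmic in $w$. With a relative PE, a fixed one-layer sampled transformer simulates time $T$ and space $s$ in a window of length $O(s\log(sT))$. Without PE, a window of length $2^{O(s)}$ suffices.
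\end{theorem}

\begin{remark}[Relation to attention dilution]
In a fixed softmax transformer, one token in a long context has little influence \cite{Hahn20}. That obstacle can be avoided by repeating each input symbol, or by multiplying the attention scores by $\log w$ \cite{CC22}. Our separation allows both. The stronger restriction is that, without PE, the model's response to each token varies slowly with time. A head cannot aim at a short stretch of the window, and so it cannot read back a block of repeated symbols.
\end{remark}

\begin{remark}[Precision and dynamics]
Our impossibility results allow exact real arithmetic. They assume no contraction or rapid mixing. The generated text may oscillate, behave chaotically, or have many long-lived modes.
\end{remark}

\section{Related Work}

\paragraph{Universality and positional information.}
Turing completeness with CoT was established in \cite{PBM21,MS24}, and for extended autoregressive decoding in \cite{SDZ24}. Li and Wang \cite{LW25a,LW25b} obtain window length $O(s)$ with a relative PE that depends on $s$, and Li, Mao and Teng \cite{LMT26} obtain it without PE. All of these simulations are deterministic. Causal attention can also reconstruct positions without PE \cite{K23}. Our results limit every mechanism of this kind under sampling.

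\paragraph{Limits of softmax transformers.}
Qiao et al.\ \cite{Q26} use single-token sensitivity to show that a fixed transformer with a positive decoding margin is not Turing complete on plainly written inputs. Kraus et al.\ \cite{KS26} give barriers to length-generalizable CoT. Our bounds hold for arbitrary input encodings, and they separate models with and without PE. Blumer et al.\ \cite{B26} study long generations through the empirical distribution of the global cache, under Lipschitz assumptions similar to ours. Xiang \cite{X26} studies the decay of a prompt's effect on hidden states along a shared continuation, and DeLise and Cromelin \cite{DC26} study retention in sliding-window caches. We bound the information that passes through the cache and the generated tokens together.

\paragraph{Techniques.}
The shadow is modeled on finite-dimensionality results for delay equations \cite{MP76}, on determining modes and data assimilation \cite{FP67,AOT14}, and on asymptotic coupling \cite{Hai02}. Balancing a description length against a divergence is the method of Yang and Barron \cite{YB99}. Braverman, Schneider and Rojas \cite{BSR15} relate the memory of noisy finite-dimensional systems to their computational power. Our state has dimension growing with $w$, and the main work is to show that its effective dimension does not. The protocol uses polynomial approximation of attention \cite{AS23}; see \cite{SHT23} for earlier communication arguments about transformers. The constructions combine classical components: repetition, a ring oscillator, a two-phase latch, and counter machines \cite{Min67}.

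\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm of a vector or the length of a string, $\|Z\|_2=(\E Z^2)^{1/2}$, and $\concat$ for concatenation. Logarithms are binary, except for $\ln$.

\subsection{Sampled transformers without PE}
A transformer has a vocabulary $\V$, dimension $D$, $L$ layers, and window length $w\ge2$. Each head $\eta$ has maps $q,k,v:\R^D\to\R^D$. For a state $g$ and a list $C$ of states, put
\[
\Att_\eta(g;C)=\frac{\sum_{h\in C\concat g}e^{\langle q(g),k(h)\rangle}\,v(h)}{\sum_{h\in C\concat g}e^{\langle q(g),k(h)\rangle}} .
\]
On tokens $x_1,x_2,\dots$, the hidden states are $h^0_t=\emb(x_t)$ and
\[
h^\ell_t=f_\ell\Bigl(h^{\ell-1}_t,\ \bigl(\Att_\eta(h^{\ell-1}_t;C^{\ell-1}_t)\bigr)_{\eta\text{ in layer }\ell}\Bigr),
\]
where the \emph{cache} $C^\ell_t$ lists the states $h^\ell_j$ with $\max(0,t-w)<j<t$. The map $f_\ell$ contains the residual connections, normalization and MLP. After the prompt, $x_{t+1}$ is drawn from a distribution $p(h^L_t)$ on $\V$.

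For $B\ge2$, the transformer is \emph{$B$-bounded} if
\begin{itemize}
\item $|\V|$, $D$ and the number of heads per layer are at most $B$;
\item all the maps $q,k,v,f_\ell,p$ are $B$-Lipschitz, and $|q|,|k|,|v|\le B$;
\item $p$ gives every token probability at least $1/B$.
\end{itemize}
Such a transformer is \emph{fixed} if it stays the same as $w$ varies. Every ordinary transformer with ReLU or GELU activations, layer normalization with a positive stabilizer, and softmax sampling at a positive temperature is $B$-bounded for a constant $B$. Indeed, attention takes convex combinations, so all activations lie in a box independent of $w$, and we may clip the arguments of every map to this box. Multiplying the scores by $\log w$ gives $B=O(\log w)$.

Changing each score by at most $\zeta$ changes the softmax weights by at most $2\zeta$ in $\ell_1$. This gives the following fact.
\begin{itemize}
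\item[(A)] If $g$ and each entry of $C$ move by at most $\zeta$, then $\Att_\eta(g;C)$ moves by at most $B^{O(1)}\zeta$.
\end{itemize}

\paragraph{Positional encoding.}
A \emph{relative PE} adds to the score of position $j$ at time $t$ a bias depending on the head and on $t-j$. Transformers have no PE unless we say so.

\subsection{Rounds, seeds and profiles}
The prompt $M$ has an arbitrary distribution on $\V^n$, where $n\ge w$. For a shorter prompt, treat the first $w$ tokens as the prompt. The subsequent tokens form rounds $X_1,X_2,\dots$ of length $w$. Since $h_t^L$ depends only on the last $Lw$ tokens,
\begin{equation}\label{eq:Ir}
I_r:=I(M;X_r,X_{r+1},\dots)=I(M;X_r,\dots,X_{r+L-1}).
\end{equation}
This quantity is nonincreasing in $r$.

We sample $x_t$ using an independent uniform \emph{seed} $U_t\in[0,1]$. Divide $[0,1]$ into one interval of length $1/B$ for each token, followed by one interval of length $p(a)-1/B$ for each token $a$. Output the token whose interval contains $U_t$. If $U_t$ lies in the first group of intervals, the token is \emph{forced}: it does not depend on $p$. Comparing endpoints gives a second fact.
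\begin{itemize}
\item[(S)] Two next-token distributions $p,p'$ sampled with the same seed give different tokens with probability at most $\min(1-1/B,\ B^2|p-p'|)$.
\end{itemize}

Finally, let $h^\ell_t(a)$ be the value that $h^\ell_t$ would take if $x_t$ were replaced by $a$. We call $(h^\ell_t(a))_{\ell,a}$ the \emph{profile} at time $t$. It depends only on earlier tokens.

\section{The Shadow Process and Its Convergence}\label{sec:shadow}
We treat two regimes together.
\begin{itemize}
\item[(F)] The transformer is fixed. The letter $G$ denotes constants that depend only on the transformer, and we put $\tau=\infty$.
\item[(P)] The transformer is $B$-bounded, and $G$ denotes quantities $B^{cL}$ with $c$ an absolute constant. The first $L$ rounds are a warm-up, and in this section ``round 1'' is the first round after it. Let $\tau$ be the first position that ends a stretch of $\lceil\sqrt w\rceil$ generated positions in which some token is forced fewer than $\lceil\sqrt w\rceil/(2B)$ times.
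\end{itemize}
The value of $G$ may change from line to line. Throughout this section we assume $w\ge G$ for a sufficiently large such $G$. In regime (P), each token is forced on at least a $1/(4B)$ fraction of any interval of at least $\sqrt w$ generated positions before $\tau$.

\subsection{Profiles vary slowly}
For a head in layer $\ell$, a state $g$ and a time $t$, define
\[
\Phi=\max_{t-w<j\le t,\ a\in\V}\ \exp\bigl\langle q(g),k(h^{\ell-1}_j(a))\bigr\rangle .
\]

\begin{lemma}\label{lem:slow}
For every $t<\tau$ in round 1 or later, every head and every $g$,
\begin{equation}\label{eq:flat}
\sum_{h\in C^{\ell-1}_t}e^{\langle q(g),k(h)\rangle}\ \ge\ w\Phi/G .
\end{equation}
Moreover, each $h^\ell_t(a)$ and each $\Att_\eta(h^{\ell-1}_t(a);C^{\ell-1}_t)$ changes by at most $G/w$ from $t$ to $t+1$.
\end{lemma}

\begin{proof}
We show by induction on $\ell$ that the layer-$\ell$ profile moves by at most $\Lambda_\ell/w$ per step. In (F) this will hold for all $t\ge n$, and in (P) for $n+\ell w\le t<\tau$. The layer-0 profile is constant, so take $\Lambda_0=1$.

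In (F), inequality \eqref{eq:flat} holds with $G=2e^{2B^2}$, since all scores lie in $[-B^2,B^2]$. In (P), let $(j^*,a^*)$ attain $\Phi$. The positions in $(t-w,t)$ within distance $w/(B^2\Lambda_{\ell-1})$ of $j^*$ form an interval of length at least $w/(2B^2\Lambda_{\ell-1})\ge\sqrt w$. Scores are $B^2$-Lipschitz in the cached state, so $h^{\ell-1}_j(a^*)$ has score at least $\ln\Phi-1$ throughout this interval. The positions in it at which $a^*$ is forced give \eqref{eq:flat} with $G=B^{O(1)}\Lambda_{\ell-1}$.

Now let $g=h_t^{\ell-1}(a)$. Replacing $C^{\ell-1}_t$ by $C^{\ell-1}_{t+1}$ exchanges two terms whose exponentials are at most $\Phi$. This changes the attention output by at most $3BG/w$, with $G$ as in \eqref{eq:flat}. Replacing $g$ by $h^{\ell-1}_{t+1}(a)$ then changes it by at most $B^{O(1)}\Lambda_{\ell-1}/w$, by (A). Since $f_\ell$ is Lipschitz, we may take $\Lambda_\ell$ constant in (F), and $\Lambda_\ell=B^{O(1)}\Lambda_{\ell-1}$ in (P).
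\end{proof}

\subsection{The shadow}
Fix $\rho\in(0,1/2]$ and put $K=\lceil G_0/\rho\rceil$, where $G_0$ is a quantity of type $G$ chosen in Lemma \ref{lem:contract}. Assume $K\le w$. Cut every round, in the same way, into $K$ \emph{blocks} of length at most $2w/K$.

The shadow starts in round 1. It has tokens $y_t$, profiles $\tilde h^\ell_t(a)$, and caches $\tilde C^\ell_t$ made of the states $\tilde h^\ell_j=\tilde h^\ell_j(y_j)$. For a head $\eta$ in layer $\ell$, let $\SAtt_{\eta,t}(g)=0$ in round 1 and $\SAtt_{\eta,t}(g)=\Att_\eta(g;\tilde C^{\ell-1}_t)$ afterwards. Set $\tilde h^0_t(a)=\emb(a)$ and
\[
\tilde h^\ell_t(a)=f_\ell\Bigl(\tilde h^{\ell-1}_t(a),\ \bigl(\SAtt_{\eta,t}(\tilde h^{\ell-1}_t(a))+c(\eta,a)\bigr)_{\eta}\Bigr).
\]
The \emph{correction} $c$ is constant on each block. It approximates the \emph{discrepancy}
\[
E_t(\eta,a)=\Att_\eta\bigl(h^{\ell-1}_t(a);C^{\ell-1}_t\bigr)-\SAtt_{\eta,t}\bigl(h^{\ell-1}_t(a)\bigr),
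\]
in which both caches are queried with the \emph{true} profile. The vectors $c$ and $E_t$ have at most $LB^3$ coordinates.

At the first position $b$ of a block in round $r$, the shadow receives \emph{advice} consisting of $x_b$ and the new correction. The coordinates of $c$ are integer multiples of the \emph{mesh} $\rho^{r-1}/K$, each within one mesh of the corresponding coordinate of $E_b$. Any such choice determined by the history up to $b$ is allowed; by default we round to the nearest multiple. The shadow sets $y_b=x_b$. At other positions it samples $y_t$ from $p(\tilde h^L_{t-1})$ with the seed $U_t$. We also allow the shadow to be \emph{supervised} from a prescribed round onward, meaning that it sets $y_t=x_t$ at every position.

Define the errors
\[
\eps_t=\max_{\ell,a}|\tilde h^\ell_t(a)-h^\ell_t(a)|,\qquad d_t=\mathbf 1[x_t\ne y_t],\qquad S(J)=\sum_{t\in J}(\eps_t+d_t).
\]
For $t\ge\tau$ we redefine $\eps_t=d_t=0$ and send a fixed shortest codeword as advice. Applying (A) layer by layer shows that, for $t<\tau$ in the block starting at $b$ in round $r$,
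\begin{equation}\label{eq:eps}
\eps_t\le G|E_t-c|\le G\bigl(\rho^{r-1}/K+|E_t-E_b|\bigr).
\end{equation}
The next lemma is the central estimate. It says that the discrepancy drifts at a rate proportional to the existing errors.

\begin{lemma}\label{lem:drift}
Let $t<\tau$ lie in round 2 or later, and suppose that $\eps_j\le B^{-2}$ for all $j\le t$. Put $\bar S=S((t-w,t])/w$. Then
\[
|E_t|\le G\bar S,\qquad |E_{t+1}-E_t|\le\frac Gw\Bigl(S(\{t-w+1,t\})+\bar S\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a head in layer $\ell$ and a token $a$, and omit the superscript $\ell-1$. Let $g=h_t(a)$ and $g'=h_{t+1}(a)$, so that $|g-g'|\le G/w$. With $\Phi$ defined at $(g,t)$, put
\[
F(h)=\Phi^{-1}e^{\langle q(g),k(h)\rangle}\,(1,v(h)),\qquad
F'(h)=\Phi^{-1}e^{\langle q(g'),k(h)\rangle}\,(1,v(h)).
\]
Let $t-w<j\le t$. Since $\tilde h_j$ is within $B^{-2}$ of $h_j(y_j)$, both $F(h_j)$ and $F(\tilde h_j)$ have norm at most $G$. If $d_j=0$, then also $|h_j-\tilde h_j|\le\eps_j$. Using $|e^s-e^{s'}|\le\max(e^s,e^{s'})|s-s'|$ in that case, we get
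\[
|F(h_j)-F(\tilde h_j)|\le G(\eps_j+d_j).
\]
Next, $F'-F=\lambda F$, where $\lambda(h)=e^{\langle q(g')-q(g),k(h)\rangle}-1$ is bounded by $G/w$ and is $(G/w)$-Lipschitz. The same two cases give
\[
|(F'-F)(h_j)-(F'-F)(\tilde h_j)|\le G(\eps_j+d_j)/w .
\]

Let $N,\tilde N$ be the averages of $F$ over $C_t\concat g$ and $\tilde C_t\concat g$. Let $N',\tilde N'$ be the averages of $F'$ over $C_{t+1}\concat g'$ and $\tilde C_{t+1}\concat g'$. The terms $F(g)$ and $F'(g')$ have norm at most $G$, and they cancel in $N-\tilde N$ and $N'-\tilde N'$. Therefore
\begin{gather*}
|N'-N|+|\tilde N'-\tilde N|\le G/w,\qquad |N-\tilde N|\le G\bar S,\\
|(N'-\tilde N')-(N-\tilde N)|\le \frac Gw\bigl(S(\{t-w+1,t\})+\bar S\bigr).
\end{gather*}
The first coordinate of $N$ is at least $1/G$ by \eqref{eq:flat}. The same holds for $\tilde N$. In (F) this is because scores are bounded. In (P), the forced positions used to prove \eqref{eq:flat} have $y_j=x_j$, and their shadow scores are smaller by at most 1. As $w\ge G$, the first coordinates of $N'$ and $\tilde N'$ are also at least $1/G$.

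All four vectors thus lie in the convex set $\{(z_0,z):z_0\ge1/G,\ |z|\le G\}$. On it, the map $Q(z_0,z)=z/z_0$ has first and second derivatives bounded by $G$. We have
\[
E_t(\eta,a)=Q(N)-Q(\tilde N)=\int_0^1 \nabla Q\bigl(\tilde N+s(N-\tilde N)\bigr)\,(N-\tilde N)\,ds,
\]
which proves the first claim. Subtracting this from the same formula at $t+1$ bounds the change of $E_t(\eta,a)$ by
\[
G\,|(N'-\tilde N')-(N-\tilde N)|+G\,|N-\tilde N|\,\bigl(|N'-N|+|\tilde N'-\tilde N|\bigr).
\]
This proves the second claim.
\end{proof}

\begin{lemma}[The shadow converges]\label{lem:contract}
For a suitable $G_0$, independent of $\rho$, every position $t$ in round $r\ge1$ satisfies
\[
\E\eps_t\le\rho^r,\qquad \|\eps_t\|_2\le\rho^r+G_0/\sqrt w,\qquad \E d_t\le G\rho^r .
\]
The advice has a prefix-free encoding of expected length at most $GK$ per round.
\end{lemma}

\begin{proof}
No $G$ in this proof depends on $G_0$, and we choose $G_0$ large compared with all of them.

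\emph{A pointwise bound.} Suppose that $\eps_j\le B^{-2}$ for all $j<t$, where $t<\tau$. Within the block of $t$, the discrepancy has moved by at most $G/w$ per step. This follows from Lemma \ref{lem:slow} in round 1 and from Lemma \ref{lem:drift} afterwards. So \eqref{eq:eps} gives $\eps_t\le G/K\le\rho B^{-2}$. By induction this holds for all $t$. Hence Lemma \ref{lem:drift} always applies, and the claims about $\eps_t$ hold in round 1.

\emph{Token errors.} Let $\F_t$ be generated by the prompt and the seeds up to $t$. We have $d_t=0$ at the start of a block. Elsewhere, (S) gives
\begin{equation}\label{eq:d}
\E[d_t\mid\F_{t-1}]\le(1-1/B)\,d_{t-1}+G\eps_{t-1}.
\end{equation}
Let $J$ be an interval of length at most $2w$ that begins at the start of a block, and put $Z_J=\sum_{t\in J}(d_t-\E[d_t\mid\F_{t-1}])$. Summing \eqref{eq:d} and rearranging gives
\begin{equation}\label{eq:S}
S(J)\le G\sum_{t\in J}\eps_t+BZ_J,\qquad\text{where}\quad \E Z_J=0,\quad \|Z_J\|_2\le\sqrt{2w}.
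\end{equation}

\emph{Contraction.} We use induction on $t$. Let $b$ start a block in round $r\ge2$, and let $b_0$ start round $r-1$. Let $t$ lie in that block, or be the start of the next block of the same round. If $t<\tau$, summing Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:sum}
|E_t-E_b|\le\frac Gw\Bigl(S([b,t))+S([b-w,t-w])+\frac1K\,S([b_0,t))\Bigr).
\end{equation}
These three intervals begin at starts of blocks, precede $t$, and lie in rounds $r-1$ and $r$. Their lengths are at most $2w/K$, $3w/K$ and $2w$. By \eqref{eq:S} and the induction hypothesis,
\begin{equation}\label{eq:inc}
\E\bigl[|E_t-E_b|\,\mathbf 1[t<\tau]\bigr]\le G\rho^{r-1}/K .
\end{equation}
For $t$ in the block, \eqref{eq:eps} now gives $\E\eps_t\le G\rho^{r-1}/K\le\rho^r$. Taking $L^2$ norms in \eqref{eq:eps}, \eqref{eq:S} and \eqref{eq:sum} instead gives
\[
\|\eps_t\|_2\le\frac GK\Bigl(\rho^{r-1}+\frac{G_0}{\sqrt w}\Bigr)+\frac G{\sqrt w}\le\rho^r+\frac{G_0}{\sqrt w}.
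\]
In every round, iterating \eqref{eq:d} from the start of the block gives $\E d_t\le G\rho^r$.

\emph{Advice length.} Measure corrections in units of the mesh, and write integers in signed unary. Send the first correction of a round directly. Its expected length is at most $GK$, because $\E[|E_b|\,\mathbf 1[b<\tau]]\le G\rho^{r-1}$. This is immediate for $r=1$, and follows from Lemma \ref{lem:drift} for $r\ge2$. Send each later correction as its difference from the previous one. By \eqref{eq:inc}, or by Lemma \ref{lem:slow} in round 1, this takes at most $G$ bits in expectation. The token $x_b$ takes $\lceil\log B\rceil$ bits.
\end{proof}

\section{Limits of Sampled Sliding-Window Transformers}

\subsection{Memory}

\begin{theorem}[Forgetting law]\label{thm:law}
For every fixed transformer there is a constant $C$ such that $I_r\le Cr\,w^{1/(2r+1)}$ for all $w\ge2$, all $r\ge1$ and all prompt distributions. In particular, $I_r=O(\log w)$ for $r\ge\log w$.
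\end{theorem}

\begin{proof}
By \eqref{eq:Ir} we have $I_r\le Lw\log|\V|$, so we may assume that $w$ is large. Use regime (F) with $\rho=\frac12w^{-1/(2r+1)}$. Then $K=O(w^{1/3})\le w$. Run the shadow through round $r+L-1$, supervised from round $r$ onward. Let $A$ be all its advice, let $U$ be the seeds of the rounds before $r$, and let $X=(X_r,\dots,X_{r+L-1})$. Since $U$ is independent of $M$,
\[
I_r\le I(M;X,A\mid U)\le H(X,A\mid U)-H(X\mid M,U).
\]
For a position $t$ of $X$, put $p_t=p(h^L_{t-1})$ and $\tilde p_t=p(\tilde h^L_{t-1})$, except that $\tilde p_t$ is uniform at the first position. Then $H(X\mid M,U)=-\sum_t\E\log p_t(x_t)$. The distribution $\tilde p_t$ is determined by $U$, $A$ and the earlier tokens of $X$. Hence, given $U$, the weights $2^{-|A|}\prod_t\tilde p_t(x_t)$ sum to at most 1 over all pairs $(A,X)$. Gibbs' inequality yields
\[
I_r\le\E|A|+\sum_t\E\log\frac{p_t(x_t)}{\tilde p_t(x_t)}=\E|A|+\sum_t\E\,\mathrm{KL}(p_t\,\|\,\tilde p_t).
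\]
The equality holds because $\tilde p_t$ uses only advice sent before $t$, and so is $\F_{t-1}$-measurable. The first divergence is at most $\log|\V|$. Since $\tilde p_t\ge1/B$, the $\chi^2$ bound makes each other one at most $2B|p_t-\tilde p_t|^2\le G\eps_{t-1}^2$. By Lemma \ref{lem:contract},
\[
I_r\le G(r+L)K+GLw\,(\rho^{2r}+G_0^2/w)+\log|\V|=O\bigl(r\,w^{1/(2r+1)}\bigr).
\]
For the last claim, take $r=\lceil\log w\rceil$ and use monotonicity.
\end{proof}

\begin{theorem}[Exact reconstruction]\label{thm:sync}
Consider a $B$-bounded transformer with $L$ layers, and let $R=L+\lceil3\log w\rceil$. There is a decoder with the following property. For every prompt there is a seed-dependent advice string, of expected length at most $B^{O(L)}\log w$, such that the decoder recovers $X_{R+1},X_{R+2},\dots$ from the advice and the seeds with probability at least $1-1/w$. Consequently, $I_{R+1}\le B^{O(L)}\log w$.
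\end{theorem}

\begin{proof}
It suffices to recover $X=(X_{R+1},\dots,X_{R+L})$, since $X$ and the seeds determine the rest. Use regime (P). If $w<G$, the advice can list $X$. Otherwise run the unsupervised shadow with $\rho=1/2$ for $\lceil3\log w\rceil+L$ rounds after the warm-up, and output its last $L$ rounds. Lemma \ref{lem:contract} gives the bound on the advice. By Chernoff's inequality, $\tau$ occurs by the end of this run with probability at most $(R+L)wB\,e^{-\sqrt w/(8B)}\le1/(2w)$. Some $d_t$ in the last $L$ rounds is nonzero with probability at most $Lw\cdot Gw^{-3}\le1/(2w)$. If neither happens, the output is $X$.

With $U$ denoting all the seeds, Fano's inequality gives $I_{R+1}\le H(X\mid U)\le\E|A|+1+L\log B$.
\end{proof}

\subsection{Computation}
Under sampling, any token can appear by accident, so the answer must be extracted from many tokens. We allow very general conventions. A transformer \emph{computes} $\varphi:\zo^m\times\zo^m\to\zo$ \emph{with a $\beta$-bit reader} if there are
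\begin{itemize}
\item encodings $P:\zo^m\to\V^{n_1}$ and $P'\colon\zo^m\to\V^{n_2}$, with $n_1,n_2\ge1$ and $n_1+n_2\le w$, and
\item a finite automaton with at most $2^\beta$ states that reads the generated tokens,
\end{itemize}
such that on every prompt $P(\alpha)\concat P'(\alpha')$ the automaton halts with output $\varphi(\alpha,\alpha')$ with probability at least $2/3$. The encodings and the automaton may depend arbitrarily on $m$ and $w$. There is no bound on the number of generated tokens.

\begin{theorem}\label{thm:cc}
If a $B$-bounded transformer computes $\varphi$ with a $\beta$-bit reader, then $\varphi$ has a public-coin communication protocol with error at most $0.4$ and cost
\[
(B\log w)^{O(D+L)}+O\bigl(\beta(L+\log w)\bigr).
\]
\end{theorem}

\begin{proof}
Use regime (P). If $w<G$, Alice sends $P(\alpha)$. Otherwise make the seeds public, and regard the first $w$ tokens as the prompt of Theorem \ref{thm:sync}. Alice owns the positions congruent to $1,\dots,n_1$ modulo $w$, and Bob owns the others. This divides time into alternating \emph{segments}. The window at a player's position contains the whole of the other player's latest segment, if there is one, and no other position of that player. The players simulate the text through round $R+L$, which takes $O(L+\log w)$ segments.

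\emph{Attention across segments.} Let $\zeta=w^{-5}$. On $[-B^2,B^2]$, the Taylor polynomial of some degree $d=O(B^2+\log w)$ approximates the exponential with relative error at most $\zeta/(10B)$. At the end of a segment, for each head, its owner sends the sums over the segment of $\pi(k(h))\,(1,v(h))$, for all monomials $\pi$ of degree at most $d$. These are at most $(d+1)^D(D+1)$ numbers per head. They are bounded by $wB^{d+1}$, their Taylor coefficients are bounded by $B^d$, and attention denominators are at least $e^{-B^2}$. So $(B\log w)^{O(1)}$ bits per number let the receiver evaluate attention, for any query, with additive error $\zeta$.

Each player computes approximate states and profiles at their own positions in this way. On any given token sequence, (A) and induction over the layers show that these approximations are within $G\zeta$ of the true values. The errors do not accumulate with time, because layer $\ell$ uses only layer $\ell-1$. The players sample using the approximate states. By (S), they produce the true text through round $R+L$ except with probability $(R+L+1)w\cdot G\zeta\le1/w$. Each message also contains the reader's state and, after the prompt, the first token of the next segment.

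\emph{The shadow.} Both players run the shadow of Theorem \ref{thm:sync} exactly. The owner of a block's first position computes its advice and includes it in the next message. The mesh is always at least $w^{-4}$, and the owner knows $E_b$ to within $G\zeta\le w^{-4}/2$. Rounding this estimate therefore gives an allowed correction. Thus, except with total probability $2/w$, both players learn the true rounds $R+1,\dots,R+L$ in full.

The player who holds the reader's state now continues the generation alone and outputs the reader's answer, or 0 if it never halts. We abort if the advice exceeds 100 times the bound on its expectation. The total error is at most $1/3+2/w+0.01\le0.4$.
\end{proof}

\section{Matching Constructions}\label{sec:constr}
We now show that the forgetting law is tight and that PE overcomes it. In all constructions the tokens are vectors with entries $\pm1$, whose coordinates we call \emph{tracks}. A head with zero scores supplies the window average of each track. The MLP computes a vector $\theta$, and token $x$ receives logit $\langle\theta,x\rangle$. At temperature 1 the tracks of the next token are then independent, with conditional means $\tanh\theta_i$. Other temperatures only require rescaling. Our maps $\theta$ are built from affine maps, $\min$ and $\max$, so a fixed ReLU network computes them exactly.

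\begin{theorem}[Tightness]\label{thm:tight}
Consider the transformer with one track, in which $\theta$ is the window average. For each fixed $r$ there are prompt distributions with $I_r=\Omega(w^{1/(2r+1)})$. There are also prompt distributions with $I_r=\Omega(\log w)$ for all $r\le w^{1/10}$.
\end{theorem}

The proof is in Appendix \ref{app:tight}. The exponent arises as follows. A block occupying a $1/K$ fraction of the prompt is integrated once per round, so it leaves a signal of size $K^{-r}$ in round $r$. The $w/K$ tokens of the corresponding block reveal this signal when $K^{-2r}w/K$ is large.

\begin{theorem}[Reliable simulation]\label{thm:sim}
For every single-tape Turing machine there are two fixed one-layer ReLU transformers with the following properties. Each simulates any halting run of time $T$ and space $s\ge2$, including the input, with probability at least $0.99$, given a prompt of length $w$ that encodes the initial configuration.
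\begin{enumerate}
\item[(a)] The first uses a relative PE with values in $\{0,-3\ln w\}$, window length $w=O(s\log(sT))$, and $O(wT)$ generated tokens. Each tape cell may be supplied by either half of the prompt.
\item[(b)] The second uses no PE and has window length $w=2^{O(s)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Construction]
Let $\clip(z,g)=\max(-g,\min(z,g))$, let $\gamma=\operatorname{artanh}(1/2)$, and let $\psi(z)=\gamma\,\clip(100z,1)$. These maps act on vectors coordinatewise.

\paragraph{Clock.}
Four tracks have window averages $u^1,\dots,u^4$. Extend the numbering to all integers by letting track $i+4$ be the negative of track $i$. Track $i+1$ uses $\theta=\psi(u^i)$. Define two \emph{gates}
\[
g=\max\bigl(0,\,1+100\min(u^0,u^1)\bigr),\qquad g'=\max\bigl(0,\,1+100\min(u^4,u^5)\bigr).
\]
A gate is \emph{open} when it is at least 2, and \emph{closed} when it is 0. The clock will open the gates alternately, each time for more than $w$ steps.

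\paragraph{Registers.}
Two further groups of tracks have averages $Y$ and $Y'$. Given a hold map $\mathsf H$ and an update map $\mathsf F$, with coordinates in $[-1,1]$, they use respectively
\[
\theta=\mathsf H(Y)+\clip\bigl(\mathsf F(Y')-\mathsf H(Y),\,g\bigr),\qquad
\theta'=\mathsf H(Y')+\clip\bigl(\mathsf H(Y)-\mathsf H(Y'),\,g'\bigr).
\]
A register uses its hold value when its gate is closed and the incoming value when its gate is open. Otherwise each coordinate lies between the two.

\paragraph{With PE.}
View the machine as a nearest-neighbor cellular automaton on a ring of $s$ cells, whose states are coded by $\pm1$ vectors and whose halting configurations are fixed. Let $w=s\nu$, where $\nu=\Theta(\log(sT))$ is even. Position $j$ belongs to cell $j\bmod s$. For each $e\in\{-1,0,1\}$, add a head with bias 0 at the offsets $t-j\equiv-1-e\pmod s$ and bias $-3\ln w$ elsewhere. Up to $O(w^{-2})$, it averages the $\nu$ positions of cell $t+1+e$ in the window. The register averages are taken from these heads. The map $\mathsf H$ is $\psi$, applied to the average for $e=0$. The map $\mathsf F$ applies $\psi/\gamma$ to the three averages, evaluates the local rule by $\min$, $\max$ and negation, and multiplies the result by $\gamma$.

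\paragraph{Without PE.}
Simulate the Turing machine by a counter machine that stores the two halves of the tape as integers \cite{Min67}. Its counters and running time are at most some $N=2^{O(s)}$. Take $w\ge N^{20}$ large. The registers use full-window averages, and $\mathsf H(Y)=\clip(Y,1)$. A configuration is coded as $w^{-1/4}$ times the vector consisting of a 1, the one-hot state, and the counter values.

Let $e$ be the first coordinate of the argument of $\mathsf F$, and put $[z]=\min(\max(3z-e,0),e)$. An instruction is selected by a state and by the pattern of zero counters. Its \emph{indicator} is the minimum of the following terms: $[z]$ for that state's coordinate, $[z]$ for each counter required to be nonzero, and $e-[z]$ for each counter required to be zero. The map $\mathsf F$ keeps $e$. It sets each state coordinate to the sum of the indicators of the instructions entering that state. It adds to each counter the indicators weighted by their increments in $\{-1,0,1\}$. Finally it clips to $[-1,1]$.

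\medskip
Appendix \ref{app:sim} proves that in both models each clock cycle performs one step of the simulated automaton.
\end{proof}

\begin{corollary}[Exponential separation]\label{cor:sep}
Let $\varphi(\alpha,\alpha')=\sum_{i=1}^m\alpha_i\alpha'_i\bmod2$. With a relative PE, a fixed one-layer transformer computes $\varphi$ with $w=O(m\log m)$ and an $O(\log w)$-bit reader. Without PE, every family with fixed $D,L$ and with $B,\beta\le(\log w)^{O(1)}$ that computes $\varphi$ has $w\ge2^{m^{\Omega(1)}}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sim}(a) with $s=O(m)$ and $T=O(m^2)$. The first half of the prompt supplies the cells of $\alpha$, and the second half supplies the others. After the machine halts, both registers keep its final configuration. The reader waits a prescribed $O(wT)$ steps and takes a majority over the answer cell in one window. The lower bound follows from Theorem \ref{thm:cc}, since inner product requires $\Omega(m)$ bits of public-coin communication at any constant error below $1/2$ \cite{CG88}.
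\end{proof}

\begin{remark}[The window in Theorem \ref{thm:sim}(b) is optimal]
Take a machine that keeps a uniformly random $s$-bit input on its tape while counting to $2^s$. In a step-by-step simulation, the input must be recoverable, with probability $2/3$, from the text after the first $2^s$ generated tokens. Either $2^s\le w\lceil\log w\rceil$, or Theorem \ref{thm:law} and Fano's inequality give $s=O(\log w)$. In both cases, a fixed transformer without PE needs $w=2^{\Omega(s)}$.
\end{remark}

\section{Conclusions and Limitations}
Under greedy decoding, window motion can replace PE at no cost in window length \cite{LMT26}. Under sampling, the cost is exponential. Each pass through the window smooths the stored information, and a fixed model without PE is left with logarithmic memory. A relative PE lets attention collect the redundant copies of one memory cell, so that errors can be corrected cell by cell.

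Our upper bounds need a Lipschitz next-token distribution and a lower bound on token probabilities. At fixed depth, Theorem \ref{thm:sync} gives $w^{o(1)}$ bits of memory whenever $B=w^{o(1)}$. It does not cover greedy or top-$k$ decoding, or noise rates that are a large inverse power of $w$. We use a static window and do not analyze the adaptive growth rule of \cite{LMT26}. The constants grow at least exponentially with depth, so the results are asymptotic and give no numerical prediction for deployed models. As in \cite{LW25a,LW25b}, our PE depends on the space bound, and our simulations also use redundantly encoded prompts.

It remains open whether the lower bound on token probabilities can be dropped when all weights are polylogarithmic in $w$. It would also be useful to know which commonly used PEs support nearly linear memory under sampling.

{\small
\begin{thebibliography}{PBM21}
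\bibitem[AS23]{AS23} J. Alman and Z. Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem[AOT14]{AOT14} A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. \emph{J. Nonlinear Sci.}, 2014.
\bibitem[B+26]{B26} K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.
\bibitem[BSR15]{BSR15} M. Braverman, J. Schneider, and C. Rojas. Space-bounded Church--Turing thesis and computational tractability of closed systems. \emph{Phys. Rev. Lett.}, 2015.
\bibitem[CC22]{CC22} D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. \emph{ACL}, 2022.
\bibitem[CG88]{CG88} B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 1988.
\bibitem[DC26]{DC26} T. DeLise and S. Cromelin. Thinking outside the box: Retention and transmission of information in sliding-window KV inference. arXiv:2609.34049, 2026.
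\bibitem[FP67]{FP67} C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova}, 1967.
\bibitem[Hah20]{Hahn20} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 2020.
\bibitem[Hai02]{Hai02} M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probab. Theory Related Fields}, 2002.
\bibitem[K+23]{K23} A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das, and S. Reddy. The impact of positional encoding on length generalization in transformers. \emph{NeurIPS}, 2023.
\bibitem[K+26]{KS26} O. Kraus, Y. Sarrof, Y. Yao, A. Koller, and M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800, 2026.
\bibitem[LMT26]{LMT26} Q. Li, X. Mao, and S.-H. Teng. Rethinking the role of positional encoding: Sliding-window transformers without PE remain Turing complete. arXiv:2606.01532, 2026.
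\bibitem[LW25a]{LW25a} Q. Li and Y. Wang. Constant bit-size transformers are Turing complete. \emph{NeurIPS}, 2025.
\bibitem[LW25b]{LW25b} Q. Li and Y. Wang. Efficient Turing machine simulation with transformers. arXiv:2512.00003, 2025.
\bibitem[MP76]{MP76} J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. \emph{J. Differential Equations}, 1976.
\bibitem[MS24]{MS24} W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. \emph{ICLR}, 2024.
\bibitem[Min67]{Min67} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem[PBM21]{PBM21} J. P\'erez, P. Barcel\'o, and J. Marinkovic. Attention is Turing-complete. \emph{JMLR}, 2021.
\bibitem[Q+26]{Q26} Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.
\bibitem[SHT23]{SHT23} C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
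\bibitem[SDZ24]{SDZ24} D. Schuurmans, H. Dai, and F. Zanini. Autoregressive large language models are computationally universal. arXiv:2410.03170, 2024.
\bibitem[vN56]{vN56} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem[Xia26]{X26} S. Xiang. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133, 2026.
\bibitem[YB99]{YB99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\end{thebibliography}
}

\appendix
\section{Correctness of the Constructions}
Throughout, $w$ is large and the prompt occupies positions $1-w,\dots,0$. For one track, write $x_t$ for its entries, $u_t$ for its average over $(t-w,t]$, and $\mu_{t+1}=\tanh\theta_t$ for its conditional means. By Azuma's inequality, a fixed set $J$ of at most $\nu$ generated positions satisfies
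\begin{equation}\label{eq:azuma}
\Pr\Bigl[\Bigl|\sum_{t\in J}(x_t-\mu_t)\Bigr|>\xi\nu\Bigr]\le2e^{-\xi^2\nu/2}.
\end{equation}
In the prompt we may prescribe any ``means'' $\mu_t\in[-1,1]$. Choosing each sign $x_t$ to keep the running sum of $\mu_t-x_t$ in $[-1,1]$ makes the error on every interval at most 2.

\begin{lemma}[Holding a small value]\label{lem:hold}
Let $\xi=w^{-2/5}$, let $|z|,\delta\le w^{-1/5}$, and let $0\le t_1-t_0\le w^{11/10}$. Suppose that
\begin{itemize}
\item each $u_t$ with $t_0\le t\le t_1$ is within $\xi$ of the average of the means over its window;
\item $|\mu_t-z|\le\delta$ for $t_0-w<t\le t_0$;
\item $|\theta_t-z|\le\max(|u_t-z|,\delta)$ for $t_0\le t<t_1$.
\end{itemize}
Then $\mu_t$ and $u_t$ are within $\delta_t:=\delta+4\xi(t-t_0+w)/w$ of $z$ for $t_0\le t\le t_1$.
\end{lemma}

\begin{proof}
Suppose that $|\mu_j-z|\le\delta_j$ on $(t-w,t]$. The average of $\delta_j$ there is at most $\delta_{t+1}-2\xi$. Hence $|u_t-z|\le\delta_{t+1}-\xi\le\delta_t$, and also $|\theta_t-z|\le\delta_{t+1}-\xi$ if $t<t_1$. In particular $|\theta_t|=O(w^{-1/5})$, so $|\tanh\theta_t-\theta_t|\le|\theta_t|^3\le\xi$. Thus $|\mu_{t+1}-z|\le\delta_{t+1}$.
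\end{proof}

By \eqref{eq:azuma}, the first hypothesis holds at polynomially many times simultaneously with probability $1-o(1)$.

\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\paragraph{Logarithmic memory.}
Give the prompt the constant mean $z=iw^{-1/4}$, with $i$ uniform in $\{1,\dots,\lfloor w^{1/20}\rfloor\}$. By Lemma \ref{lem:hold}, with probability $1-o(1)$ the average of each round $r\le w^{1/10}$ is within $O(w^{-3/10})$ of $z$. It therefore determines $i$, and Fano's inequality gives $I_r=\Omega(\log w)$.

\paragraph{Fixed $r$.}
Let $K=\lfloor c\,w^{1/(2r+1)}\rfloor$ for a small constant $c=c(r)$, and let $l=2\lfloor w/(2K)\rfloor$. The prompt consists of $K$ constant blocks of length $l$, with independent uniform signs $\sigma_1,\dots,\sigma_K$, padded at the end with $+1$. Let $W=(u_0,u_w,\dots,u_{(r-1)w})$, so that $H(W)\le r\log(w+1)$.

For $1\le j\le r$ and $0\le s<w$, define a noiseless trajectory by $z_{j,0}=u_{(j-1)w}$ and
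\[
z_{1,s+1}=z_{1,s}+\frac{\tanh z_{1,s}-x_{s+1-w}}w,\qquad
z_{j,s+1}=z_{j,s}+\frac{\tanh z_{j,s}-\tanh z_{j-1,s}}w\quad(j\ge2).
\]
All these numbers lie in $[-3,3]$. The true averages satisfy $u_{t+1}=u_t+(x_{t+1}-x_{t+1-w})/w$. Apply \eqref{eq:azuma} to all prefixes of the first $r$ rounds, with $\nu=w$ and $\xi=3\sqrt{\ln w/w}$. With probability $1-o(1)$, the errors $e_s=\max_j|u_{(j-1)w+s}-z_{j,s}|$ then satisfy $e_s\le2\xi+\frac2w\sum_{s'<s}e_{s'}$. By Gronwall's inequality they are $O(\xi)$.

We decode $\sigma_i$ from $W$, $X_r$ and $\sigma_1,\dots,\sigma_{i-1}$. These data determine $z$ up to the start of block $i$, and they determine its two possible continuations $z^\pm$ through that block. Let $\Delta_{j,s}$ be $(-1)^j(z_j^+-z_j^-)$ after $s$ steps of the block, and let $\kappa=\tanh'(3)>0$. By induction and the mean value theorem, all $\Delta_{j,s}$ are nonnegative, and
\[
\Delta_{1,s+1}\ge\Delta_{1,s}+2/w,\qquad \Delta_{j,s+1}\ge\Delta_{j,s}+\kappa\,\Delta_{j-1,s}/w .
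\]
Hence $\Delta_{r,s}\ge2\kappa^{r-1}\binom sr w^{-r}$. The two sums of $\tanh z^\pm_r$ over the second half of the block thus differ by at least $c_r\,lK^{-r}$, where $c_r>0$ depends only on $r$.

The sum of the corresponding tokens in round $r$ differs from the correct prediction by $O(l\xi)$ plus a martingale sum of variance at most $l$. We have $\xi=o(K^{-r})$ and $(lK^{-r})^2/l\ge c^{-2r-1}/2$. For small $c$, Chebyshev's inequality shows that choosing the nearer prediction recovers $\sigma_i$ with probability at least $3/4$. The chain rule and Fano's inequality give
\[
I_r\ge I(\sigma;X_r,W)-H(W)\ge\Omega(K)-r\log(w+1)=\Omega(w^{1/(2r+1)}).\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:sim}}\label{app:sim}
We now measure time in units of $w$ positions. Rounding times to positions changes window averages by $O(1/w)$, which the margins below absorb.

In (a), we work on the event that all full-window and cell averages, up to time $O(T)$, are within $0.01$ of the corresponding averages of means. By \eqref{eq:azuma} and a union bound over $O(wT)$ averages, this has probability at least $0.99$ when $\nu$ is a large multiple of $\log(sT)$. In (b), we work on the event that all window averages up to time $O(N)$ are within $\xi=w^{-2/5}$ of the averages of means. This has probability $1-o(1)$.

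\paragraph{The clock.}
Put $a_i=i/2-0.1$ for $i\le0$. For $i\ge0$, define
\begin{equation}\label{eq:a}
a_{i+1}=a_i+0.5-s_i,
\end{equation}
where $s_i$ is $1/w$ times the sum of the means of track $i+1$ over $(a_i,a_i+0.1]$. Clock means lie in $[-1/2,1/2]$, so $0.4\le a_{i+1}-a_i\le0.6$. In the prompt, give track $i+1$ mean 0 on $(a_i,a_i+0.1]$ and mean $1/2$ on $(a_i+0.1,a_{i+4}]$. Together with the sign convention this specifies all four tracks. Relation \eqref{eq:a} then also holds for the transitions inside the prompt.

We claim that, for all $i$ and all times $t\ge0$,
\begin{equation}\label{eq:clock}
u^i(t)\ge0.01\quad\text{whenever}\quad a_i+0.1\le t\le a_{i+4}.
\end{equation}
Suppose this holds before $t$. Then, up to time $t$, track $i+1$ has mean $1/2$ on $(a_i+0.1,a_{i+4}]$ and mean $-1/2$ on $(a_{i-4}+0.1,a_i]$. If $a_i+0.1\le t\le a_i+1$, the average of its means over the window is therefore
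\[
-\tfrac12(a_i+1-t)+s_i+\tfrac12(t-a_i-0.1)=t-a_{i+1}-0.05 .
\]
Now let $a_{i+1}+0.1\le t\le a_{i+5}$. If $t\le a_i+1$, this average is at least $0.05$. If $t\ge a_{i+4}+0.1$, the same formula for track $i+5$ shows that it equals $a_{i+5}+0.05-t\ge0.05$. In the remaining case, at least $0.8$ of the window has mean $1/2$, and the average is at least $0.3$. In each case $u^{i+1}(t)\ge0.01$, which proves \eqref{eq:clock}.

By \eqref{eq:clock}, for each integer $j\ge0$ the gate $g$ is open on $[a_{8j+1}+0.1,\,a_{8j+4}]$, and $g'$ is open on $[a_{8j+5}+0.1,\,a_{8j+8}]$. These intervals have length at least $1.1$. The gate $g$ is closed outside the intervals $(a_{8j+1},\,a_{8j+4}+0.1)$, and $g'$ is closed outside the intervals $(a_{8j+5},\,a_{8j+8}+0.1)$. In particular, at least one gate is closed at every time.

\paragraph{The registers with PE.}
Say that a register \emph{stores} a configuration if, throughout the current window, its means at each cell's positions are half the code of that cell. Its cell averages then have the correct signs and magnitude above $0.01$. So $\mathsf H$ returns exactly $\gamma$ times the code, and storage persists while the gate is closed.

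Suppose that $Y'$ has the correct signs, with magnitude above $0.01$, throughout $(a_{8j+1},a_{8j+4}+0.1)$. Then $\mathsf F(Y')$ is exactly $\gamma$ times the next configuration. The gate $g$ is open for a full window, so $Y$ stores that configuration at time $a_{8j+4}$. While $g$ closes, the hold value and the incoming value agree. Hence $Y$ stores it until $a_{8j+9}$. By the same argument, $Y'$ stores it from $a_{8j+8}$ until $a_{8j+13}$. This is the hypothesis for $j+1$.

It remains to initialize $Y'$. For each cell, write its code at all its positions in the half of the prompt that supplies it. Write alternating signs, with mean 0, at its positions in the other half. The gate $g'$ is closed on $[0,a_5]$. As long as the signs have been correct, the average of the means of a cell at time $t\le1$, multiplied by the correct sign, is at least
\[
\max(0,\tfrac12-t)+\tfrac t2-O(1/\nu)\ge\tfrac14-O(1/\nu).
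\]
So the signs remain correct with the required margin, and $Y'$ stores the initial configuration on $[1,a_5]$. The initial contents of $Y$ are irrelevant. This proves (a).

\paragraph{The registers without PE.}
Say that a register stores a configuration \emph{with errors} $(\delta,\delta')$ if, throughout the current window, its means are within $\delta'$ of the code on the counter tracks and within $\delta$ on the other tracks. The prompt makes $Y'$ store the initial configuration with errors $(0,0)$.

Within distance $o(w^{-1/4})$ of a code, the indicator of the correct instruction equals $e$ and the other indicators vanish. There, each non-counter coordinate of $\mathsf F$ is exactly $e$ or $0$, and each counter changes by exactly $0$ or $\pm e$.

Suppose that $Y'$ stores a configuration with errors $(\delta,\delta')$, both $o(w^{-1/4})$, at time $\max(0,a_{8j})$. For $j\ge1$, suppose also that its incoming value has at most these errors while $g'$ closes. By Lemma \ref{lem:hold}, the errors of its averages grow by only $O(\xi)$ until $a_{8j+5}$. Hence $\mathsf F(Y')$ approximates the next code with errors $(\delta+O(\xi),\,\delta'+\delta+O(\xi))$. Codes have entries at most $w^{-1/5}$, so applying $\tanh$ adds at most $\xi$. After a full window with $g$ open, $Y$ stores the next configuration with errors of the same form. Lemma \ref{lem:hold} preserves them, up to $O(\xi)$, while $g$ closes and until $a_{8j+9}$. Copying $Y$ into $Y'$ adds another $O(\xi)$ and restores the hypothesis for $j+1$.

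One cycle therefore changes the errors by $\delta\mapsto\delta+O(\xi)$ and $\delta'\mapsto\delta'+\delta+O(\xi)$. After $N$ cycles they are $O(N^2\xi)=O(w^{-3/10})=o(w^{-1/4})$. So for every $1\le j\le N$, the $j$-th configuration is obtained by rounding $w^{1/4}Y'$ at time $a_{8j}$. This proves (b). \qed

\end{document}
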